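# A formula for the dual value of programs with convex process constraints in Banach spaces

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Let $(X,Y)$ and $(Z,W)$ be separated dual pairs of real linear spaces. Fix a closed convex process $A$ from $X$ to $Z$, nonempty closed convex sets $P\subset X$ and $Q\subset Z$, a lower semicontinuous sublinear function $f$ on $X$, and an upper semicontinuous superlinear function $g$ on $W$. The notation is explained in § 2. Extending work of Kretschmer [8] and Fan [5], Nozawa [9] compared the two problems

(P) $\quad M=\inf\{f(x);\ x\in P,\ (Ax-\partial g(0))\cap Q\neq\emptyset\}$,

(D) $\quad \tilde M^*=\sup\{(g(w)-1)/r;\ r>0,\ w\in Q^\circ,\ (r\partial f(0)-A^*w)\cap P^\circ\ne\emptyset\}$

by means of the convex set

$$G=\{(x-p,\ -z+q+\hat z,\ \rho);\ z\in Ax,\ f(x)\le\rho<\infty,\ p\in P,\ q\in Q,\ \hat z\in\partial g(0)\}.$$

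His main result is

THEOREM 0 ([9; Theorem 1]). *Suppose that*

(1.1) *$f$ is Mackey continuous, $P$ or $Q$ is a cone, and some $\tilde x\in P$ satisfies $A\tilde x\cap Q\neq\emptyset$ and $f(\tilde x)\le0$.*

*If $G$ is weakly closed, then $M=\tilde M^*$ or $M=-\tilde M^*=\infty$, and* (P) *has an optimal solution when $M$ is finite.*

Later work has followed two main lines. The first gives equivalent forms of the conclusion. For finite $M$, the conclusion of Theorem 0 holds exactly when $G$ and its weak closure have the same trace on $\{0\}\times\{0\}\times R$; for criteria of this type see Boţ [3] and Khanh–Khoa–Mo [7]. The mere absence of a gap has been characterized by lower semicontinuity of the value function (see Zălinescu [14; Proposition 1]) and by $\varepsilon$-subdifferentials (Borwein–Burachik–Yao [2]).

The second line consists of interiority conditions, such as those of Robinson [11] and Attouch–Brezis [1]. They produce multipliers in the norm dual. Hence they do not exclude a gap when, for example, $Z=L^\infty$ is paired with $W=L^1$.

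In finite dimensions the dual value can be computed without conditions of either kind. For $d=(u,v)\in X\times Z$ consider

(P$_d$) $\quad M(d)=\inf\{f(x);\ x\in P+u,\ (Ax-\partial g(0)+v)\cap Q\ne\emptyset\}$.

Let $M^*$ be the value of the Lagrangian dual of (P), which equals $\tilde M^*$ under (1.1). If $M<\infty$, then by Rockafellar [12; Theorems 7.2 and 7.5]

$$M^*=\min_{d}\ \lim_{t\downarrow0}M(td). \tag{1.2}$$

The formula is also classical when $G$ has an interior point for the Mackey topology. In general one can only say that no limit on the right is smaller than $M^*$; compare [7; Proposition 3.3].

We prove (1.2) with no interior point and without closedness of $G$. We assume that $M<\infty$ and that $X$ and $Z$ are Banach spaces, paired either both with preduals or both with their duals. Only two consequences of closedness are retained:

- if $(d,\rho)$ lies in the weak closure of $G$, then $M(td)<\infty$ for some $t>0$;
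- near the origin, the level sets of $M(\cdot)$ are countable unions of weakly closed sets.

We also find a single direction along which all the perturbed programs have no gap. In the pairing with preduals, and so in all reflexive spaces, the second condition holds if the slightly perturbed programs of finite value have optimal solutions. A common growth rate for their approximate solutions is enough.

In these pairings the result contains Theorem 0. It also applies to programs with a positive gap, which it determines exactly, and to programs in which neither (P) nor (D) has a solution. We know of no earlier result giving (1.2) under such hypotheses. Unlike Theorem 0, it is false for arbitrary dual pairs.

The duality theorem is proved in § 2. In § 3 we give sufficient conditions for its hypotheses, and examples showing that none of the hypotheses can be omitted.

## § 2. A duality theorem

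Topological terms refer to the weak topologies unless the norm is mentioned. A bar denotes weak closure, and an $F_\sigma$ set is a countable union of closed sets. Both pairings are written $\langle\ ,\ \rangle$.

A closed convex process is a set-valued mapping whose graph is a closed convex cone containing the origin. The function $f$ takes values in $(-\infty,\infty]$, the function $g$ takes values in $[-\infty,\infty)$, and $f(0)=g(0)=0$. We put

$$A^*w=\{y;\ \langle z,w\rangle\le\langle x,y\rangle\text{ whenever }z\in Ax\},$$
$$\partial f(0)=\{y;\ \langle\cdot,y\rangle\le f\},\qquad \partial g(0)=\{z;\ g\le\langle z,\cdot\rangle\},$$
$$h_P(y)=\inf\{\langle p,y\rangle;\ p\in P\},\qquad P^\circ=\{y;\ h_P(y)\ge-1\},$$

and define $h_Q$ and $Q^\circ$ likewise. By [9; Lemma 1], $\partial g(0)$ is a nonempty closed convex set and $g(w)=\inf\{\langle z,w\rangle;\ z\in\partial g(0)\}$.

Write $E=X\times Z$. Since $M(d)=\inf\{\rho;\ (d,\rho)\in G\}$, the function $M(\cdot)$ is convex on $E$. Its cone of feasible directions is

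$$D=\{d\in E;\ M(td)<\infty\text{ for some }t>0\}.$$

The Lagrangian dual of (P$_d$), for $d=(u,v)$, is

$$M^*(d)=\sup\{g(w)+h_P(y)+h_Q(w)+\langle u,y\rangle-\langle v,w\rangle;\ (y,w)\in\Sigma\}, \tag{2.1}$$

where $\Sigma=\{(y,w);\ \langle x,y\rangle+\langle z,w\rangle\le f(x)\text{ whenever }z\in Ax\}$. We have $M=M(0)$, and we set $M^*=M^*(0)$.

The first part of the next lemma is the familiar description of the dual value, which goes back to Duffin [4]. The lemma holds for arbitrary dual pairs.

LEMMA 1. (1) *Put $\hat M(d)=\inf\{\rho;\ (d,\rho)\in\bar G\}$. Then $M^*(d)=\hat M(d)$, unless $\hat M(d)=\infty$ and $M^*(d)=-\infty$.*

(2) *Under* (1.1), *$\tilde M^*=M^*$.*

PROOF. (1) If $(y,w)\in\Sigma$ and $g(w)+h_P(y)+h_Q(w)\ge\alpha\in R$, then

$$\ell(u,v,\rho)=\rho-\langle u,y\rangle+\langle v,w\rangle-\alpha \tag{2.2}$$

is nonnegative on $G$, and hence on $\bar G$. Thus $M^*(d)\le\hat M(d)$. Conversely, suppose that a function of the form (2.2) is nonnegative on $G$. Positive homogeneity in $(x,z)$ gives $(y,w)\in\Sigma$, and the choice $x=0$, $z=0$, $\rho=0$ gives $g(w)+h_P(y)+h_Q(w)\ge\alpha$.

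Let $\mu<\hat M(d)$ be real. Some continuous affine function $\ell$ is nonnegative on $\bar G$ and negative at $(d,\mu)$. Its coefficient of $\rho$ is nonnegative, and is positive if $\hat M(d)<\infty$. If $M^*(d)>-\infty$, we can make this coefficient positive by adding a small multiple of a function (2.2) that is nonnegative on $G$. In either case we may normalize $\ell$ to the form (2.2). Then $\ell(d,\mu)<0$ yields $\mu<M^*(d)$.

(2) For Mackey continuous $f$, [9; Lemma 2] shows that $(y,w)\in\Sigma$ if and only if $y\in\partial f(0)-A^*w$. Replacing $w$ by $rw$ in (D) and taking the supremum over $r$, we get

$$\tilde M^*=\sup\{g(w)+\min(0,h_P(y),h_Q(w));\ (y,w)\in\Sigma\}.$$

On $\Sigma$ we have $h_P(y)+h_Q(w)\le f(\tilde x)\le0$. Moreover one of $h_P,h_Q$ takes only the values $0$ and $-\infty$. So the minimum equals $h_P(y)+h_Q(w)$. ∎

From now on $X$ and $Z$ are Banach spaces, and one of the following holds:

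(I) $Y$ and $W$ are Banach spaces, and $X$ and $Z$ are their norm duals.

(II) $Y$ and $W$ are the norm duals of $X$ and $Z$.

Products carry the maximum norm, and $E_\eta$ denotes the ball $\{d;\ \|d\|\le\eta\}$, which is closed. In both cases, *a convex subset of $E$ that contains the closure of each of its bounded subsets is closed*. This follows from the Krein–Šmulian theorem in case (I) and from Mazur's theorem in case (II).

Our main result is

THEOREM 1. *Assume* (I) *or* (II), *together with the following conditions:*

(2.3) *If $(d,\rho)\in\bar G$, then $d\in D$.*

(2.4) *There is $\eta>0$ such that $\{d\in E_\eta;\ M(d)\le\mu\}$ is an $F_\sigma$ set for every real $\mu$.*

*If $M<\infty$, then there is $d_0\in E$ such that $M(td_0)=M^*(td_0)<\infty$ for all $0<t\le1$, and*

$$M^*=\lim_{t\downarrow0}M(td_0)=\min_{d\in E}\ \lim_{t\downarrow0}M(td).$$

*If $M=\infty$, then $M^*=\infty$ or $M^*=-\infty$.*

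The proof rests on three lemmas about a convex function $\varphi:E\to[-\infty,\infty]$ with the following properties:

(a) $\varphi(0)<\infty$, and for every real $\mu$ the closure of $\{\varphi\le\mu\}$ is contained in $D_\varphi=\{d;\ \varphi(td)<\infty\text{ for some }t>0\}$.

(b) $E_\eta\cap\{\varphi\le\mu\}$ is an $F_\sigma$ set for every real $\mu$.

Recall that a convex function with values less than $\infty$ on an open interval is either finite and continuous or identically $-\infty$, and has limits at the end points. Let $\hat\varphi$ be the lower semicontinuous hull of $\varphi$. When $\varphi(e)<\infty$, put

$$\varphi_*(e)=\inf_{d\in E}\ \lim_{t\downarrow0}\varphi(e+td).$$

Clearly $\hat\varphi(e)\le\varphi_*(e)\le\varphi(e)$.

Let $\pi$ be the gauge of the convex set $E_\eta\cap\{\varphi<\infty\}$. It is sublinear, and it is finite exactly on $D_\varphi$. Put $\Omega=\{\pi<1\}$. If $e\in\Omega$ and $k\in D_\varphi$, then $(1-s)e+sk\in\Omega$ for small $s>0$. Therefore $\varphi(e+\cdot)$ again satisfies (a) and (b), with $\eta-\|e\|$ in place of $\eta$. This lets us translate any point of $\Omega$ to the origin.

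For a nonempty bounded set $B\subset E$, let $\Lambda$ be the complete metric space of all nonnegative $\lambda\in\ell^1(B)$ of total mass $1$. Its finitely supported elements are dense, and $S\lambda=\sum_{b\in B}\lambda(b)b$ defines an affine map $S:\Lambda\to E$ that is continuous for the norm. Convex series and Baire's theorem are standard tools for open mapping theorems (Jameson [6], Robinson [11]). Our use in Lemma 3 of an extremum attained for each convex series is reminiscent of Simons' inequality [13].

LEMMA 2. *If $S(\Lambda)\subset D_\varphi$, then there are a finitely supported $\lambda_0\in\Lambda$, a number $\delta\in(0,1)$ and an integer $m\ge1$ such that*

$$m^{-1}\big((1-\delta)S\lambda_0+\delta S\lambda\big)\in E_\eta\cap\{\varphi\le m\}\qquad\text{for all }\lambda\in\Lambda.$$

PROOF. Write $E_\eta\cap\{\varphi\le m\}=\bigcup_jC_{mj}$ with closed sets $C_{mj}$. For each $\lambda$, the function $\varphi(tS\lambda)$ is bounded above for small $t\ge0$. Hence the closed sets $\{\lambda;\ m^{-1}S\lambda\in C_{mj}\}$ cover $\Lambda$. By Baire's theorem one of them has an interior point $\lambda_0$, which may be taken finitely supported. That set contains $(1-\delta)\lambda_0+\delta\Lambda$ for small $\delta$. ∎

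LEMMA 3. *Let $c\in R$. If $e\in\Omega$ lies in the closure of a bounded set $B$ on which $\varphi\le c$, then $\varphi_*(e)\le c$.*

PROOF. We may take $e=0$. Suppose that $r=\varphi_*(0)>c$. Then $r$ is finite.

We first reduce to the case $B\subset E_\eta$. Choose $s\in(0,1)$ with $sB\subset E_{\eta/2}$, and then $r'>r$ with $c'=(1-s)r'+sc<r$. There is $d\in E_{\eta/2}$ with $\varphi(td)<r'$ for $0<t\le1$. The set $\{(1-s)td+sb;\ 0<t\le1,\ b\in B\}$ lies in $E_\eta\cap\{\varphi\le c'\}$, and its closure contains $0$. We replace $B$ by this set and $c$ by $c'$. Now $S(\Lambda)\subset E_\eta$, and $S(\Lambda)\subset D_\varphi$ by (a).

Fix $\nu\in(c,r)$ and take $\lambda_0,\delta,m$ from Lemma 2. Let $U$ be the open set of those $\lambda\in\Lambda$ that are positive on the support of $\lambda_0$. We claim that

$$\tau(\lambda)=\min\{t\in(0,1];\ \varphi(tS\lambda)\le\nu\}$$

exists for every $\lambda\in U$.

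The set of such $t$ is an interval $I$. If $\lambda$ is finitely supported, then $1\in I$. Otherwise, by splitting off a tail of $\lambda$ of mass $\theta\delta$, we can write

$$\lambda=(1-\theta)\lambda'+\theta\big((1-\delta)\lambda_0+\delta\lambda''\big),$$

where $\lambda',\lambda''\in\Lambda$, the element $\lambda'$ is finitely supported, and $\theta>0$ is as small as we wish. With $\kappa=1-\theta+\theta m\ge1$, Lemma 2 and convexity give

$$\varphi(\kappa^{-1}S\lambda)\le\kappa^{-1}\big((1-\theta)c+\theta m^2\big).$$

The right side is less than $\nu$ for small $\theta$, so $I\ne\emptyset$. Since $r>\nu$, we have $\inf I>0$. If $I$ is not a single point, then $\inf I$ is interior to an interval on which $\varphi(tS\lambda)<\infty$, and $\inf I\in I$ by continuity. The claim follows.

Write $E_\eta\cap\{\varphi\le\nu\}=\bigcup_jC_j$ with closed sets $C_j$. By Baire's theorem, for some $j$ the set

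$$U_j=\{\lambda\in U;\ \tau(\lambda)S\lambda\in C_j\}$$

is dense in a nonempty open set $V\subset U$. Choose a finitely supported $\lambda_1\in V$ and $\beta\in(0,1)$ such that $\lambda^b=(1-\beta)\lambda_1+\beta1_b\in V$ for all $b\in B$, where $1_b$ is the unit mass at $b$. Put

$$H=(1-\beta)/\tau(\lambda_1)+\beta.$$

Let $b\in B$ and $\varepsilon\in(0,1)$. By density there is $\lambda=\lambda_{b,\varepsilon}\in U_j$ that is strictly greater than $(1-\varepsilon)\lambda^b$ on the finite support of $\lambda^b$. Then $\lambda=(1-\varepsilon)\lambda^b+\varepsilon\lambda_2$ with $\lambda_2\in U$. Consequently $S\lambda$ is a positive combination of the three points

$$\tau(\lambda_1)S\lambda_1,\qquad b,\qquad \tau(\lambda_2)S\lambda_2$$

of the convex set $\{\varphi\le\nu\}$. The coefficients add up to $(1-\varepsilon)H+\varepsilon/\tau(\lambda_2)\ge1$. Hence

$$\tau(\lambda_{b,\varepsilon})\le\frac1{(1-\varepsilon)H},\qquad \|S\lambda_{b,\varepsilon}-(1-\beta)S\lambda_1-\beta b\|\le2\varepsilon\eta.$$

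Let $b\to0$ along a net in $B$, and let $\varepsilon\to0$. Along a subnet, $\tau(\lambda_{b,\varepsilon})$ converges to some $\tau'\in[0,1/H]$. Since $C_j$ is closed, $\varphi(tS\lambda_1)\le\nu$ for $t=(1-\beta)\tau'$. Here $t>0$, because $\varphi(0)\ge r>\nu$. But $t\le(1-\beta)/H<\tau(\lambda_1)$, contrary to the definition of $\tau(\lambda_1)$. ∎

Lemma 3 deals only with bounded nets. In case (I), transfinitely many passages to bounded limits may be needed to reach the closure of a convex set (Ostrovskii [10]). The next lemma overcomes this difficulty.

LEMMA 4. *$\hat\varphi=\varphi_*$ on $\Omega$.*

PROOF. It suffices to consider the origin. Suppose that $\hat\varphi(0)<\mu<\varphi_*(0)$. The function $\max(\varphi-\mu,0)$ satisfies (a) and (b) with the same $\pi$ and $\Omega$. We may therefore assume that

$$\varphi\ge0,\qquad\varphi_*(0)>0,\qquad 0\in L:=\overline{\{\varphi=0\}}.$$

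By (a), $\pi$ is finite on the closed convex set $L$.

Let $\psi$ be the lower semicontinuous hull of $\varphi$ for the norm. It is convex, and $0\le\psi\le\varphi_*<\infty$ on $\Omega$. If $\psi\le c$ on a bounded set $B$, then for every $c'>c$ the set $B$ lies in the closure of a bounded subset of $\{\varphi\le c'\}$. Thus Lemma 3 gives:

(2.5) If $B$ is bounded, $\psi\le c$ on $B$ and $e\in\Omega\cap\bar B$, then $\psi(e)\le\varphi_*(e)\le c$.

In particular $\psi(0)=\varphi_*(0)>0$.

Call $k\in L$ *admissible at* $e\in\Omega$ if

$$\psi((1-s)e+sk)\le(1-s)\psi(e) \tag{2.6}$$

for some $s\in(0,1)$. By convexity, (2.6) then holds for all smaller $s>0$.

We need a continuation principle. Let $s\in(0,1)$, and suppose that for $0\le t\le s$ the point $e(t)=(1-t)e+tk$ lies in $\Omega$ and $k$ is admissible at $e(t)$. Then (2.6) holds for this $s$. Indeed, by lower semicontinuity there is a largest $t\le s$ with $\psi(e(t))\le(1-t)\psi(e)$. If $t<s$, admissibility at $e(t)$ would produce a larger one.

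Let $K$ be the set of those $k\in L$ that are admissible at every point of $\Omega$. By the continuation principle, for $k\in K$ and $s\in(0,1)$ the inequality (2.6) holds whenever $e$ and $(1-s)e+sk$ lie in $\Omega$. Clearly $K\supset\{\varphi=0\}$. Also $0\notin K$, since $0$ is not admissible at $0$. We obtain a contradiction by showing that $K$ is closed.

First, $K$ is convex. Let $k=ak_1+(1-a)k_2$ with $k_1,k_2\in K$ and $0<a<1$, and let $e\in\Omega$. Put $s_2=s(1-a)$ and $s_1=sa/(1-s_2)$. Then $(1-s_1)(1-s_2)=1-s$ and

$$(1-s)e+sk=(1-s_2)\big((1-s_1)e+s_1k_1\big)+s_2k_2.$$

For small $s$ both steps stay in $\Omega$. Two applications of (2.6) show that $k$ is admissible at $e$.

Next let $B\subset K$ be bounded, $k\in\bar B$ and $e\in\Omega$. Since $S(\Lambda)\subset L$, Lemma 2 provides a point $b_0=S\lambda_0\in K$ and numbers $\delta,m$ such that

$$\pi((1-\delta)b_0+\delta b)\le m\qquad\text{for all }b\in B.$$

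Fix $s\in(0,1)$ with $\pi(e)+s\pi(k)<1$. Let $\theta\in(0,1)$ be so small that

$$\alpha:=\pi(e)+s\pi(k)+\theta\pi(b_0)<1.$$

Put $e'=(1-\theta)e+\theta b_0$ and $e'(t)=(1-t)e'+tk$ for $0\le t\le s$. These points lie in $\Omega$, and $\psi(e')\le\psi(e)$ because $b_0\in K$.

Fix $t\in[0,s]$. For $b\in B$, the point $(1-\sigma)e'(t)+\sigma b$ equals

$$(1-\sigma)\big[(1-t)(1-\theta)e+tk\big]+\Big[(1-\sigma)(1-t)\theta-\frac{\sigma(1-\delta)}\delta\Big]b_0+\frac\sigma\delta\big[(1-\delta)b_0+\delta b\big].$$

For small $\sigma>0$, independent of $b$, the middle coefficient lies in $[0,\theta]$, and the gauge of this point is at most $\alpha+\sigma m/\delta<1$. Since $B\subset K$, it follows that $\psi\le(1-\sigma)\psi(e'(t))$ on the bounded set $(1-\sigma)e'(t)+\sigma B$. The closure of this set contains $(1-\sigma)e'(t)+\sigma k$, which lies in $\Omega$ for small $\sigma$. By (2.5), $k$ is admissible at $e'(t)$.

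The continuation principle now gives $\psi((1-s)e'+sk)\le(1-s)\psi(e)$. Letting $\theta\to0$, we obtain (2.6) by lower semicontinuity. Thus $k\in K$. The convex set $K$ contains the closure of each of its bounded subsets, so it is closed. ∎

PROOF OF THEOREM 1. If $M=\infty$, then $0\notin D$. So $\hat M(0)=\infty$ by (2.3), and Lemma 1 gives the last assertion.

Let $M<\infty$. The function $\varphi=M(\cdot)$ satisfies (a) and (b), and $\hat\varphi=\hat M$. By Lemma 1, $\hat\varphi(d)=M^*(d)$ whenever $M(d)<\infty$.

The tuples $(x,z,p,q,\hat z,\rho)$ in the definition of $G$ form a norm closed convex subset $N$ of a Banach space, and $G=T(N)$ for a bounded linear map $T$. Choose $\xi_0\in N$ with $T\xi_0\in\{0\}\times R$. Let $O$ be the projection to $E$ of

$$T\{\xi\in N;\ \|\xi-\xi_0\|\le\varepsilon\},$$

where $\varepsilon>0$ is so small that $O\subset E_\eta$. The set $O$ contains $0$ and the sum of every convex series of its elements. The function $\varphi$ is bounded above on $O$ by a real number $\rho_1$. If $\varphi(a)<\infty$, then all small positive multiples of $a$ lie in $O$.

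Let $\{t_n\}$ be a sequence of rationals in $(0,1]$ in which every such rational occurs infinitely often. We choose vectors $a_n\in4^{-n}O$ inductively. Given $a_1,\dots,a_{n-1}$, put

$$e_n=t_n(a_1+\dots+a_{n-1})\in\tfrac13O\subset\Omega,\qquad\gamma_n=\max(\hat\varphi(e_n),-n).$$

By lower semicontinuity there is $\varepsilon_n>0$ such that

$$\gamma_n<\max(\hat\varphi(e),-n)+1/n\qquad\text{if }\|e-e_n\|\le\varepsilon_n. \tag{2.7}$$

By Lemma 4 there is $a\in E$ with $\varphi(a)<\infty$ and $\lim_{s\downarrow0}\varphi((1-s)e_n+sa)<\gamma_n+1/n$. Set $a_n=\theta_na/t_n$ and $t_n'=t_n/(1+\theta_n)$. We take $\theta_n\in(0,1/n)$ so small that $a_n\in4^{-n}O$, that $\|a_n\|\le2^{-n}\min_{j\le n}\varepsilon_j$, and that

$$\varphi\big(t_n'(a_1+\dots+a_n)\big)=\varphi\Big(\frac{e_n+\theta_na}{1+\theta_n}\Big)<\gamma_n+\frac1n. \tag{2.8}$$

Put $d_0=\sum_na_n\in\frac13O$. Then $\|t_nd_0-e_n\|\le\varepsilon_n$ and $t_n'\sum_{j>n}a_j\in4^{-n}O$. From (2.7), (2.8) and convexity we get

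$$\varphi\Big(\frac{t_n'\,d_0}{1+4^{-n}}\Big)\le\frac{\max(\hat\varphi(t_nd_0),-n)+2/n+4^{-n}\rho_1}{1+4^{-n}}.$$

On $(0,3)$, each of the functions $\varphi(td_0)$ and $\hat\varphi(td_0)$ is finite and continuous or identically $-\infty$. Fix a rational $t\in(0,1]$ and let $n\to\infty$ with $t_n=t$. We obtain $\varphi(td_0)\le\hat\varphi(td_0)$, and hence equality. By continuity, $M(td_0)=M^*(td_0)<\infty$ for all $t\in(0,1]$.

Convexity and lower semicontinuity give $\hat\varphi(td_0)\to\hat\varphi(0)=M^*$ as $t\downarrow0$. Finally, $\lim_{t\downarrow0}\varphi(td)\ge\hat\varphi(0)$ for every $d\in E$. ∎

COROLLARY. *Under the assumptions of Theorem 1, let $M<\infty$. Then $M=M^*$ if and only if $\lim_{t\downarrow0}M(td)\ge M$ for every $d\in D$. Under* (1.1), *$M^*$ may be replaced by $\tilde M^*$.*

PROOF. Combine Theorem 1 with Lemma 1 (2), noting that the limit is $\infty$ for $d\notin D$. ∎

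REMARK. If $G$ is closed, then (2.3) is evident, and each level set $\{d;\ M(d)\le\mu\}=\{d;\ (d,\mu)\in G\}$ is closed. So (2.4) and the condition of the Corollary hold, and a finite infimum in (P) is attained. Thus Theorem 1 contains Theorem 0 in cases (I) and (II).

## § 3. Sufficient conditions and examples

For a positive integer $n$, define $G_n$ in the same way as $G$, with the added restrictions $\|p\|,\|q\|,\|\hat z\|\le n$. Put

$$M_n(d)=\inf\{\rho;\ (d,\rho)\in G_n\}.$$

Then $M_n(d)$ decreases to $M(d)$. Any common rate for this convergence, however slow, implies (2.4).

THEOREM 2. *Assume* (I), *or assume* (II) *and that the bounded closed subsets of $P$, $Q$ and $\partial g(0)$ are compact. Suppose that there are $\eta>0$ and positive numbers $\omega_n\to0$ such that*

(3.1) *$M_n(d)-M(d)=O(\omega_n)$ as $n\to\infty$, for every $d\in E_\eta$ with $M(d)$ finite.*

*No uniformity in $d$ is required. Then* (2.4) *holds. In particular, it holds if* (P$_d$) *has an optimal solution for every such $d$.*

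PROOF. In case (I) the compactness assumption is automatic, by Alaoglu's theorem. So in both cases $G_n$ is the sum of the closed set $\{(x,-z,\rho);\ z\in Ax,\ f(x)\le\rho\}$ and a compact set, and is therefore closed. It remains to check that

$$\{d\in E_\eta;\ M(d)\le\mu\}=\bigcup_{k\ge1}\ \bigcap_{n\ge k}\{d\in E_\eta;\ (d,\mu+k\omega_n)\in G_n\}.$$

The right side is contained in the left because $\omega_n\to0$. Let $d$ belong to the left side. If $M(d)$ is finite, then (3.1) gives $k$ with $M_n(d)<\mu+k\omega_n$ for all $n\ge k$. If $M(d)=-\infty$, then $(d,\mu)\in G_n$ for all large $n$. In both cases $d$ belongs to the right side.

If (P$_d$) has an optimal solution, then $M_n(d)=M(d)$ for large $n$, so (3.1) holds. ∎

For instance, (3.1) holds with $\omega_n=1/\log(n+1)$ if for each $d$ the error decays like some power of $n$, the exponent depending on $d$.

The hypotheses of the next theorem do not involve $\bar G$ at all.

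THEOREM 3. *Under the assumptions of Theorem 2, let $M<\infty$.*

(1) *If $D$ or $\{d;\ M(d)<\infty\}$ is closed, then the conclusion of Theorem 1 holds.*

(2) *If $D$ is a closed linear subspace, then $M=M^*$. This is so if there is a point $x_0$ in the norm interior of $P$ such that $f(x_0)<\infty$ and $Ax_0-\partial g(0)$ meets the norm interior of $Q$.*

PROOF. (1) Let $C$ be whichever of the two sets is closed. Then $\bar G\subset C\times R\subset D\times R$, which is (2.3). Theorem 2 gives (2.4).

(2) For $d\in D$, the convex function $M(td)$ is less than $\infty$ on an open interval containing $0$. So it tends to $M$ as $t\to0$, and the Corollary applies. A point $x_0$ as described is feasible in (P$_d$) for all small $d$, so that $D=E$. ∎

In case (II), part (2) is covered by the classical interiority theorems [1], which do not need (3.1). In case (I) those theorems give a multiplier only in the biduals of $Y$ and $W$. Part (2) shows that under (3.1) the spaces $Y$ and $W$ already give the right value. For $Z=L^\infty$, integrable multipliers then suffice to approach $M$.

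We close with five examples. In each of them (1.1) holds, $f$ is the last coordinate $s$ of $x$, and $g(w)=\langle z_0,w\rangle$. We write $u'$ for the last coordinate of $u$ and $\mathbf 1$ for the constant sequence $1$. The space $\ell^\infty$ is paired with $\ell^1$.

EXAMPLE 1 (no gap and no solutions). Let $X=\ell^\infty\times\ell^\infty\times R$ and $Z=\ell^\infty$. Put

$$P=\{(a,b,s);\ a_k\ge0,\ a_k(b_k+1)\ge1\text{ for all }k\},\qquad A(a,b,s)=s\mathbf 1-b,$$

with $Q=\ell^\infty_+$ and $z_0=(1-1/k)_{k\ge1}$. If $\tilde u$ is the middle component of $u$, then $M(u,v)=\sup_k(\tilde u_k-v_k-1/k)$. The choice $a_k=n$, $b_k=1/n-1$ shows that $M_n(d)-M(d)=O(1/n)$. Since $D=E$, Theorem 3 gives $M=M^*=0$.

Every feasible point of (P) has $s\ge1/\|a\|>0$. The dual problem is to maximize $-\sum w_k/k$ over $w\ge0$ with $\sum w_k=1$. Thus neither problem has a solution, and no closedness or interiority condition that entails solvability on either side applies.

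EXAMPLE 2 (a positive gap). This is a variant of an example usually attributed to Duffin. Let $X=R^2$, $Z=R$, $P=\{(a,s);\ s\ge-1\}$, $Q=R_+$, $z_0=0$ and

$$A(a,s)=\{z;\ z\le a-(a^2+s^2)^{1/2}\}.$$

Then $M(u,v)=u'-1$ for $v>0$, and $M(u,0)=0$ for $u'\le1$. These values are attained, and all other values are $\infty$. The cone $D=\{v\ge0\}$ is closed, so Theorem 3 (1) applies and gives $M^*=-1<0=M$. Hence the condition in the Corollary does not follow from (2.3) and (2.4).

EXAMPLE 3 (condition (2.4) cannot be omitted). Let $X=\ell^\infty\times R$, $Z=\ell^\infty$, $P=\ell^\infty\times R_+$, $Q=\ell^\infty_+$, $z_0=\mathbf 1$ and $A(a,s)=(s+a_k/k)_k$. Then

$$M(u,v)=\max(u',\ 1-\liminf_k v_k).$$

This function is finite and norm continuous. So (2.3) holds, and all limits along rays equal $M=1$. In (2.1), $h_P(y)$ is finite only if $w=0$. Hence $M^*=0$.

EXAMPLE 4 (condition (2.3) cannot be omitted). Let $X=\ell^2\times R$, $Z=\ell^2$, $P=\ell^2\times R_+$, $Q=\{0\}$, $z_0=(1/k)_k$ and $A(a,s)=((a_k+s)/k)_k$. The map $A$ is injective. So every consistent (P$_d$) has exactly one feasible point, which depends affinely on $d$. Condition (2.4) holds by Theorem 2, and $M(td)\to1$ for all $d\in D$. Again only $w=0$ gives a finite dual value, and $M^*=0$.

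EXAMPLE 5 (Theorem 1 fails for general dual pairs). Let $c_{00}$ be the space of finitely supported sequences, paired with the space of all sequences. Take $X=c_{00}\times c_{00}\times R$ and $Z=R\times c_{00}$. If $a,b\ge0$ and $s+\sum kb_k\ge0$, put

$$A(a,b,s)=\Big\{-(\alpha,c);\ \alpha\ge\sum_k b_k,\ c\ge0,\ a_kc_k\ge b_k^2\text{ for all }k\Big\},$$

and let $A(a,b,s)$ be empty otherwise. This is a closed convex process. Let $P=\{s\ge-1\}$, $Q=\{0\}$ and $z_0=0$.

For $v=(\alpha,c)\ge0$, let $j(c)$ be the largest $k$ with $c_k>0$, and put $j(0)=0$. Then

$$M(u,v)=\max(u'-1,\ -j(c)\alpha),$$

and this value is attained. For other $v$ the program is inconsistent. Thus $D$ is closed and (2.3) holds. Since $X$ and $Z$ are $\sigma$-compact, so is $G$, and all level sets of $M(\cdot)$ are $F_\sigma$ sets.

Along every ray in $D$ the value tends to $M=0$. However, every neighborhood of the origin contains a point $(0,v)$ with $v=(1/k,c)\ge0$ and $j(c)=k$ for some $k$, and there the value is $-1$. By Lemma 1, $M^*\le-1$.
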